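# Lower Bounds for (max,+) Programs and Nearly Matching Algorithms for Multifacility Maxcovering Planar Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed number $k\ge2$ of facilities must be placed in a convex region of the plane so as to cover the largest weight of $p$ demand points, each having its own gauge. Carrizosa and Plastria propose to inspect $O(p^{3k})$ sets of candidate sites. We study how far this exponent can be lowered by (max,+) programs, which use the geometry freely but only take sums and maxima of integer combinations of the weights. For polyhedral input of total size $N$, the best exponent of $N$ is exactly $k$. For arbitrary gauges, the best exponent of $p$ lies between $(3k-1)/2$ and $3k/2$, and equals 3 when $k=2$. The lower bounds need no unproved hypothesis, but concern this class of programs only. The upper bounds are also running times: expected times for polyhedral or inflated Euclidean gauges, and times with unit-cost geometric primitives for arbitrary gauges.

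**Key Words:** maximal covering, minimal quantile, multifacility location, gauges, lower bounds, Sidon sets

**AMS subject classification:** 90B85, 68Q17, 68U05.

## 1 Introduction

Suppose that $k$ facilities are to be placed in a closed convex region $X$ of the plane, and that each of $p$ weighted demand points perceives distance through its own gauge. Two questions arise:

1. How much weight can be covered within a given radius $R$?
2. Which radius is needed to cover a given weight $\alpha$?

These are the *maximal $k$-covering* and *minimal $k$-quantile* problems. Carrizosa and Plastria (1998) solve both for one facility, for all $R$ and $\alpha$, using $O(p^3)$ candidate sites. In their last section they count the descriptions of $X$ and of the gauges as input, and they propose to locate $k$ facilities by inspecting all $O(p^{3k})$ sets of $k$ candidates.

For a single radius $O(p^{2k})$ sets suffice. We know of better exponents only for special gauges. De Berg, Cabello and Har-Peled (2009) obtain $O(p^{2k-1}\log p)$ for Euclidean distance. Marx and Pilipczuk (2015) obtain $p^{O(\sqrt k)}$ for covering by discs or squares, which for large $k$ is better than our bounds in those cases. If all unit balls are axis-parallel rectangles, the unconstrained problem is a depth problem for boxes in $\mathbb R^{2k}$, and the methods of Overmars and Yap (1991) and Chan (2013) give exponent $k$.

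Lower bounds for related covering problems, such as those of Chan, He and Yu (2023), rest on complexity hypotheses. Several of these have recently been refuted, see Bringmann and Gorbachev (2026). We prove instead unconditional bounds for (max,+) programs. This class contains enumeration, sweeping and dynamic programming, provided the sequence of operations does not depend on the weights. It also contains our algorithms. Table 1 summarises the results.

| Gauges | Lower bound for (max,+) programs | Upper bound |
|---|---|---|
| polyhedral, input size $N$ | $N^k$ | $N^{k+\varepsilon}$ |
| at most 8 vertices each, $X$ a fixed polyhedron | $p^{k-1/2}$, and $p^k$ if $k\le3$ | $p^{k+\varepsilon}$ |
| arbitrary | $p^{(3k-1)/2}$, and $p^3$ if $k=2$ | $p^{3k/2+\varepsilon}$ |

*Table 1: One radius, fixed $k\ge2$, any $\varepsilon>0$; logarithmic factors omitted*

Section 2 states the problems and the model. Section 3 gives a general algorithm, which is applied to Euclidean and polyhedral gauges in section 4 and to arbitrary gauges in section 5. The lower bounds are proved in section 6. The last section treats the quantile and parametric problems.

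## 2 Problem formulations

Demand point $a_t$, $1\le t\le p$, has a gauge $\gamma_t$ and a weight $w_t>0$. The weights are not normalised. The point is covered from the compact convex set
$$D_t=\{x\in\mathbb R^2\mid\gamma_t(x-a_t)\le R\}.$$
The *cover vector* $z(x)\in\{0,1\}^p$ of a placement $x=(x_1,\dots,x_k)\in X^k$ has $t$-th entry 1 when $D_t$ contains some $x_i$. Put
$$C^*(R)=\max_{x\in X^k}\langle z(x),w\rangle,\qquad Q^*(\alpha)=\min\{R\mid C^*(R)\ge\alpha\}.$$
Throughout, $k\ge2$ and $\varepsilon>0$ are constants, and $R>0$ is fixed until section 7. Running times count operations on real numbers, including the solution of equations of bounded degree. The symbol $\tilde O$ hides logarithmic factors.

Let $X$ be given by $n$ linear inequalities. If all gauges are polyhedral, $N$ denotes $n$ plus the total number of vertices of their unit balls. If all are *inflated Euclidean*, that is, multiples of the Euclidean norm, then $N=n+p$.

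Fix everything except the weights. A *(max,+) program* is a finite sequence of quantities, each of which is

- an integer linear combination of $w_1,\dots,w_p$, or
- the sum of two earlier quantities, or
- the maximum of two earlier quantities,

and the last of which equals $C^*(R)$ for all positive weights. Its *cost* is the number of maxima. The program may depend on the geometry in any way, and all geometric work is free.

When $D_s\cap D_t\cap X\ne\emptyset$, let $v_{st}$ be its lexicographically least point, $s=t$ being allowed. The following fact is classical, see Wegner (1975).

**Lemma 2.1.** *If $J\neq\emptyset$ and $X\cap\bigcap_{t\in J}D_t$ is nonempty, then this set contains some $v_{st}$.*

*Proof.* Let $v$ be its lexicographically least point. The points preceding $v$ form a convex set, which has no point in common with all the sets $D_t\cap X$, $t\in J$. By Helly's theorem two of the latter already suffice for this. For these two, $v=v_{st}$. □

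Hence we may restrict the facilities to any finite set $V\subseteq X$ of *candidates* containing all $v_{st}$. We disregard the trivial case in which no $D_t$ meets $X$.

## 3 A general algorithm

The algorithm confines each facility to a cell, and shrinks the cells until no set $D_t$ depends on two facilities. Alternating simplification with weighted cutting is the idea of Chan (2013) for boxes. To use it for other shapes we need a suitable measure of the difficulty of $D_t$ in a cell.

A *cell system of dimension $d$* consists of cells $\Delta$, each holding some candidates, and of *loads* $g_t(\Delta)\in\{0\}\cup[1,\infty[$. One cell, the root, holds all of $V$. The load may be 0 only if $D_t$ contains all or none of the candidates of $\Delta$.

Let $S$ be a set of candidates of $\Delta$, let $T$ be a set of indices with positive load on $\Delta$, and put $L=1+\sum_{t\in T}g_t(\Delta)$. We require the following operations to be possible in expected time $\tilde O(|S|+L^d)$.

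**Property 1.** Given a constant $r\ge2$ and numbers $c_t\ge0$, distribute $S$ over $O(r^d\log^2r)$ subcells $\Delta'$ and find their loads. No load may increase, and each subcell must satisfy
$$\sum_{t\in T}c_t\,g_t(\Delta')\le\frac1r\sum_{t\in T}c_t\,g_t(\Delta).$$

**Property 2.** Divide $S$ into $O(L^d)$ groups, none of which is split by any $D_t$, $t\in T$.

**Property 3.** For each $x\in S$, compute the weight of the sets $D_t$, $t\in T$, containing $x$.

Only the last operation may use the weights. A test $x\in D_t$ must take $\tilde O(1)$ time.

A *subproblem* consists of cells $\Delta_1,\dots,\Delta_k$, nonempty sets $S_i$ of candidates of $\Delta_i$, profits $\pi_i:S_i\to\mathbb R$, and an index set $T$. It asks for $x_i\in S_i$ maximising $\sum_i\pi_i(x_i)$ plus the weight of the covered indices of $T$. Initially all cells are the root, $S_i=V$, $\pi_i=0$ and $T=\{1,\dots,p\}$. Let $r$ be a large constant and $\rho=r/k$.

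**Algorithm 1.**

**Step 1: Simplify.** Remove from $T$ each $t$ that has load 0 on some $\Delta_i$ and covers its candidates, adding $w_t$ to all values of $\pi_1$. Then remove each $t$ with positive load on at most one cell. If there is such a cell $\Delta_i$, add $w_t$ to $\pi_i$ on $S_i\cap D_t$.

**Step 2: Merge.** Group each $S_i$ by Property 2, using the remaining indices with positive load on $\Delta_i$. Keep one fixed member of each group. Give it the largest profit in the group, and record which site attains that profit. If $T=\emptyset$, return $\sum_i\max\pi_i$.

**Step 3: Split.** For $i=1,\dots,k$ in turn, branch over the subcells of $\Delta_i$ that hold points of $S_i$. They are obtained from Property 1 with
$$c_t=\rho\sum_{j<i}g_t(\Delta_j)+\sum_{j>i}g_t(\Delta_j),$$
where for $j<i$ the cell $\Delta_j$ is the subcell already chosen in this branch. Solve the resulting subproblems recursively and return the best value. □

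**Theorem 3.1.** *Let $M=\sum_tg_t(\mathrm{root})^2$. For a suitable $r$, Algorithm 1 finds $C^*(R)$ and an optimal placement in expected time $\tilde O(p+|V|+M^{dk/2+\varepsilon})$. It yields a (max,+) program whose cost obeys the same bound.*

*Proof.* Steps 1 and 2 preserve the optimal value, and step 3 partitions the placements. So the algorithm is correct. For $i\ne j$ put
$$\Phi_{ij}=\sum_{t\in T}g_t(\Delta_i)\,g_t(\Delta_j).$$
Suppose all $\Phi_{ij}\le M$ at the start of step 3, as is true initially.

We claim that when $\Delta_i$ is about to be split, $\Phi_{ij}\le M/\rho$ for $j<i$ and $\Phi_{ij}\le M$ for $j>i$. If so, then $\sum_tc_tg_t(\Delta_i)\le kM$, and the split reduces this sum to at most $M/\rho$. Afterwards $\Phi_{ij}\le M/\rho^2$ for $j<i$, and $\Phi_{ij}\le M/\rho$ for $j>i$. The claim follows by induction on $i$. At the end of step 3, all $\Phi_{ij}\le M/\rho^2$.

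After step 1 every remaining index has load at least 1 on two cells. Hence $\sum_{t\in T}g_t(\Delta_i)\le kM$ for each $i$, and step 2 leaves $|S_i|=O(1+M^d)$. Moreover $T=\emptyset$ if $M<1$. The time from step 3 onwards therefore satisfies
$$\tau(M)\le(Kr^d\log^2r)^k\,\tau(M/\rho^2)+\tilde O(M^d),$$
with $K$ independent of $r$. For large $r$ the first factor is at most $(\rho^2)^{dk/2+\varepsilon}$. Since $dk/2\ge d$, the time bound follows.

The cells, groups and representatives do not depend on the weights. Profits change only by adding integer combinations of weights and by taking maxima. Any run of at most average length thus gives the required program. □

## 4 The inflated Euclidean and polyhedral cases

Suppose that $X$ is a polyhedron, and that the gauges are either all polyhedral or all inflated Euclidean. Consider the $O(N)$ lines and circles bounding $X$ and the sets $D_t$. For $V$ take those of their intersection points, and of the leftmost points of the circles, that lie in $X$. This set contains all $v_{st}$ and is found in $\tilde O(N^2)$ time.

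Choose the axes so that no edge is vertical. The *arcs* of $D_t$ are its edges, or its upper and lower half circles. The cells are the relatively open pieces, of dimension 0, 1 or 2, of vertical decompositions of sets of arcs. The root is the plane.

An arc *crosses* a cell if it meets the cell without containing it. Let $e_t(\Delta)$ be the number of arcs of $D_t$ crossing $\Delta$, and put
$$g_t(\Delta)=\sqrt{e_t(\Delta)}.$$
Cells are connected, so load 0 implies that $\Delta$ lies inside or outside $D_t$.

The square root is suggested by convexity. An edge meets at most four edges of a convex polygon, and a disc has only two arcs. So, among the arcs crossing $\Delta$, the number of intersecting pairs formed by an arc of $D_s$ and an arc of $D_t$ is at most
$$4\min(e_s,e_t)\le4g_sg_t.\tag{1}$$

We use the net theorem of Haussler and Welzl (1987). In a weighted range space of bounded VC-dimension, $O(\delta^{-1}\log\delta^{-1})$ independent draws suffice to meet, with probability at least $3/4$, every range carrying a fraction $\delta$ of the weight. Here a range is the set of arcs crossing a cell. The dimension is bounded because arcs and cells have bounded algebraic description. The next proof adapts the intersection-sensitive cuttings of de Berg and Schwarzkopf (1995).

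**Lemma 4.1.** *These cells and loads form a cell system of dimension 2.*

*Proof.* At most $L^2$ arcs with index in $T$ cross $\Delta$, and by (1) they form $O(L^2)$ intersecting pairs. Their arrangement within $\Delta$ thus has $O(L^2)$ pieces. A plane sweep builds it, locates $S$ in it and finds the weight covered in each piece, in time $\tilde O(|S|+L^2)$. This gives Properties 2 and 3.

For Property 1 write $g_t=g_t(\Delta)$ and $\Phi=\sum c_tg_t$. We may assume $\Phi>0$. Give each crossing arc of $D_t$ the mass
$$\omega_t=c_t\min(1,r/g_t).$$
The total mass $W=\sum\omega_tg_t^2$ lies between $\Phi$ and $r\Phi$. Put $\delta=\Phi/(rW)$, so that $r^{-2}\le\delta\le r^{-1}$.

Draw $m=O(\delta^{-1}\log r)=O(r^2\log r)$ arcs independently according to mass. By (1), the expected number of intersecting pairs in the sample is at most
$$4m^2\Phi^2/W^2=O(r^2\log^2r).$$
No piece of the vertical decomposition of the sample within $\Delta$ is crossed by a sampled arc. By Markov's inequality and the net theorem, with probability at least $1/2$ there are $O(r^2\log^2r)$ pieces $\Delta'$, each satisfying $\sum\omega_te_t(\Delta')\le\Phi/r$. This is checked in $O(L^2)$ time, and we repeat until it holds.

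For every integer $e\ge0$,
$$\sqrt e\le\min(1,r/g_t)\,e+g_t/r.$$
This is clear if $g_t\le r$, and otherwise follows from the inequality of the means. Multiplying by $c_t$ and summing gives $\sum c_tg_t(\Delta')\le2\Phi/r$. Replacing $r$ by $2r$ completes the proof. □

**Theorem 4.1.** *Under linear constraints, with all gauges polyhedral or all inflated Euclidean, the maximal $k$-covering problem is solved in expected time $O(N^{k+\varepsilon})$, and by a (max,+) program of that cost.*

*Proof.* Apply Theorem 3.1 with $d=2$, $|V|=O(N^2)$ and $M=\sum_te_t(\mathbb R^2)=O(N)$. □

## 5 The arbitrary-gauge case

Now $X$ is any closed convex set and the gauges are arbitrary. For running times we assume that evaluating a gauge, and finding $v_{st}$ or deciding that it does not exist, take unit time. Let $V$ consist of the $O(p^2)$ points $v_{st}$.

The boundaries of $r$ convex sets can produce $2^r$ membership patterns. The next lemma shows that few of these occur at candidates.

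**Lemma 5.1.** *For any $r$ of the sets $D_t$, $1\le r\le p$, the points of $V$ have at most $16pr$ membership patterns.*

*Proof.* Let $I_t$ be the projection of $D_t\cap X$ on the horizontal axis. On $I_t$ this set has a concave top function $\overline y_t$ and a convex bottom function $\underline y_t$. Outside $I_t$ put $\overline y_t=-\infty$ and $\underline y_t=+\infty$. For all $a,b$,
$$\{\xi\mid\overline y_a(\xi)\ge\underline y_b(\xi)\}\ \text{ is an interval.}\tag{2}$$

The vertical lines through the endpoints of the $I_t$ carry at most $2p(2r+1)$ patterns. Let $v=v_{st}=(\xi,\eta)$ lie on none of them. The function $\min(\overline y_s,\overline y_t)-\max(\underline y_s,\underline y_t)$ is continuous near $\xi$, negative to the left of $\xi$, and nonnegative at $\xi$. It therefore vanishes at $\xi$. So $v$ lies both on a top graph and on a bottom graph.

Let $a,b$ range over the $r$ chosen indices. The pattern of $v$ is determined by
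$$B=\{a\mid\overline y_a(\xi)<\eta\},\qquad U=\{b\mid\underline y_b(\xi)>\eta\}.$$
Put
$$n_b(\xi)=|\{a\mid\overline y_a(\xi)<\underline y_b(\xi)\}|,\qquad n'_a(\xi)=|\{b\mid\overline y_a(\xi)<\underline y_b(\xi)\}|.$$
By (2), the total variations of the $n_b$ sum to at most $2r^2$, and so do those of the $n'_a$. We distinguish two cases, empty maxima being $-\infty$.

*Case 1: $\max_{b\notin U}\underline y_b(\xi)\le\max_{a\in B}\overline y_a(\xi)$.* The set counted by $n_b(\xi)$ contains $B$ if $b\in U$, and is a proper subset of $B$ otherwise. Thus
$$U=\{b\mid n_b(\xi)\ge|B|\}.$$

By (2), each bottom graph consists of at most $2r+1$ *runs* along which $B$ is constant. Fix $m$, and list by abscissa the candidates in Case 1 with $|B|=m$. On a vertical line the possible sets $B$ are nested. So a run with $|B|=m$ determines $B$ for every listed point whose abscissa lies in its range. Every listed point lies on such a run. Hence the list has at most as many blocks of constant $B$ as there are runs with $|B|=m$.

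Along the list, $U$ changes only when some $n_b$ passes between values below $m$ and values at least $m$. Summing over $m$, we find at most $p(2r+1)+2r^2$ pairs $(B,U)$.

*Case 2: the inequality fails.* The set counted by $n'_a(\xi)$ properly contains $U$ if $a\in B$, and is contained in $U$ otherwise. Thus $B=\{a\mid n'_a(\xi)>|U|\}$. The same count applies, now with runs of constant $U$ along the top graphs.

The total is at most $4p(2r+1)+4r^2\le16pr$. □

Such a bound yields an ordering with few crossings, by Chazelle and Welzl (1989). Dreier and Kuske (2026) give a fast construction in a related setting. We include a proof with the running time we need.

**Lemma 5.2.** *In $O(p^3)$ time $V$ can be ordered so that each $D_t$ separates $O(p\log^2p)$ consecutive pairs.*

*Proof.* Take $m\ge2$ candidates, initially forming one class. For $t=1,\dots,p$ compute
$$\mu_t=\sum_{\text{classes }K}\min(|K\cap D_t|,|K\setminus D_t|).$$
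If $\mu_t>\Lambda:=32p\log_2m$, split all classes by $D_t$.

Such a split lowers $\sum_K|K|\log_2|K|$ by at least $\mu_t$. So at most $m/(32p)$ sets are used, and by Lemma 5.1 at most $m/2$ classes result. Refinement never increases $\mu_t$, so finally $\mu_t\le\Lambda$ for all $t$.

Order one representative of each class recursively, and insert the rest of each class after its representative. This adds at most $2\mu_t$ separated pairs for $D_t$. There are $O(\log p)$ levels, and a level with $m$ candidates takes $O(mp)$ time. □

**Theorem 5.1.** *For arbitrary gauges, the maximal $k$-covering problem has a (max,+) program of cost $O(p^{3k/2+\varepsilon})$. With the unit-cost primitives above, it is solved within that time.*

*Proof.* Take as cells the intervals of the ordering. Let $g_t(\Delta)$ be the number of consecutive pairs in $\Delta$ separated by $D_t$.

For Property 1, give each consecutive pair the sum of the $c_t$ of the sets separating it. Cut at each pair where the running total reaches or passes another multiple of $1/r$ of the whole. For Property 2, cut at all separated pairs. Property 3 follows by running sums.

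This is a cell system of dimension 1 with $M=O(p^3\log^4p)$, so Theorem 3.1 applies. □

## 6 Lower bounds

A set $F$ of vectors is a *Sidon set* if $a+b=a'+b'$ in $F$ implies $\{a,b\}=\{a',b'\}$. The next lemma is the method of Schnorr (1976) and Jerrum and Snir (1982), in the Sidon form due to Gashkov, see Jukna (2016). We give the proof because our programs allow arbitrary integer combinations as inputs.

**Lemma 6.1.** *Suppose that for some positive weights $w^0$ the optimal cover vectors form a Sidon set $F$. Then every (max,+) program has cost at least $|F|-1$.*

*Proof.* Attach a finite set of integer vectors to each quantity: a singleton to a linear combination, the Minkowski sum to a sum, and the union to a maximum. The quantity equals the maximum of $\langle\cdot,w\rangle$ over its set.

Let $F'$ consist of the maximisers for $w^0$ in the final set. Comparing directional derivatives at $w^0$ gives $\operatorname{conv}F'=\operatorname{conv}F$. Since $F$ consists of 0–1 vectors, its elements are extreme in this hull and are its only integer points. Hence $F'=F$. Replace each maximum whose arguments differ at $w^0$ by the larger argument. The final set of the resulting sequence is exactly $F$.

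We now show by induction that a sequence with $s$ maxima whose final set is Sidon has at most $s+1$ vectors in that set. This is clear for $s=0$. Otherwise the first maximum unites two singletons $\{u\}$ and $\{v\}$. Replace it by $\{u\}$. If a vector $a$ disappears from the final set, then $u\ne v$ and $a-v+u$ was also in that set: change one choice of $v$ to $u$ in a derivation of $a$. In a Sidon set the nonzero difference $v-u$ occurs at most once. So at most one vector disappears. □

It remains to build planar instances with large $F$. We take $X=\mathbb R^2$ and $R=1$, and describe the sets $D_t$ directly. Any convex polygon with interior is the unit ball of a gauge about any of its interior points. Points and segments may be used too. Enlarging them slightly to parallelograms creates no new intersecting subfamily, by compactness, and so leaves $C^*$ unchanged for all weights.

Fix an integer $q\ge2$ and put $o_i=5qi$ for $1\le i\le k$. For real $u,v\in[0,q]$ define
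$$P_i(u,v)=(\zeta+\zeta',\,\zeta\zeta'),\qquad\text{where }\ \zeta=o_i-q-u,\quad\zeta'=o_i+q+v.$$
Let $Q_i$ be the image of $P_i$. The affine function $h_c(x,y)=cx-y-c^2$ satisfies
$$h_c(P_i(u,v))=(c-\zeta)(\zeta'-c)=\Big(\frac{\zeta'-\zeta}2\Big)^2-\Big(c-\frac{\zeta+\zeta'}2\Big)^2.\tag{3}$$
Thus $Q_i$ is the convex quadrilateral given by $h_{o_i\pm q}\ge0$ and $h_{o_i\pm2q}\le0$, and the $Q_i$ are disjoint. On $Q_i$, for $0\le s\le q$, the function $h_{o_i-q-s}$ has the sign of $u-s$, and $h_{o_i+q+s}$ has the sign of $v-s$. If $|c-o_i|\le2q$, then $h_c<0$ on every other $Q_j$.

A *position* is a pair $(u,v)\in\{0,\dots,q\}^2$, and its *level* is $\ell=u+v-q$. A set $G$ of positions is *admissible* if it is $\{u\le s\}$ or $\{v\le s\}$ with $0\le s\le q$, or if
$$\{\ell<r\}\subseteq G\subseteq\{\ell\le r\}\quad\text{for some integer }r.$$
In particular $\emptyset$ is admissible. We use three kinds of convex sets.

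- *Boxes* are images under $P_i$ of rectangles with integer corners. They have at most four vertices. The *outer boxes* are those given by $u\ge s$ or by $v\ge s$, for $1\le s\le q$.
- *Diagonals* are the parts of $Q_i$ where $v-u$ equals a given integer. They are vertical segments.
- *Hulls* are the sets $\operatorname{conv}\bigcup_iP_i(G_i)$ with all $G_i$ admissible. A hull with only $G_i=G$ and $G_j=H$ nonempty is called the *test* $T_{ij}(G,H)$.

A hull has $O(q)$ vertices, because $P_i$ is affine in $v$ for fixed $u$.

**Lemma 6.2.** *If one of these sets contains $P_i(u,v)$, it contains $P_i(\lfloor u\rfloor,\lfloor v\rfloor)$. For a position $(u,v)$, a hull contains $P_i(u,v)$ exactly when $(u,v)\in G_i$.*

*Proof.* For boxes and diagonals this is clear. For a hull, suppose $(u_0,v_0)=(\lfloor u\rfloor,\lfloor v\rfloor)\notin G_i$. It suffices to separate $P_i(u,v)$ from the points generating the hull.

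If $G_i=\{u\le s\}$, then $h_{o_i-q-s}$ is positive at $P_i(u,v)$ and nonpositive at all generators. The case $\{v\le s\}$ is similar.

Otherwise no position of $G_i$ has a higher level than $(u_0,v_0)$. Take $c=o_i+(v_0-u_0)/2$, and let $h^0>0$ be the value of $h_c$ at $P_i(u_0,v_0)$. By the last expression in (3), $h_c<h^0$ on $P_i(G_i)$. Also $h_c<0$ on the other $Q_j$. On $Q_i$ the factors $c-\zeta$ and $\zeta'-c$ are positive and increase with $u$ and $v$ respectively, so $h_c(P_i(u,v))\ge h^0$. □

**Theorem 6.1.** *For every fixed $k\ge2$ and each of the following bounds, there are arbitrarily large unconstrained instances with polyhedral gauges on which every (max,+) program has at least that cost:*

1. *$\Omega(p^{k-1/2})$, with at most 8 vertices per unit ball;*
2. *$\Omega(p^k)$ if $k\le3$, with at most 8 vertices per unit ball;*
3. *$\Omega(N^k/\log^{2k}N)$;*
4. *$\Omega(p^{(3k-1)/2}/\log^{k-1}p)$;*
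5. *$\Omega(p^3/\log^6p)$ if $k=2$.*

*Proof.* Every instance contains $Q_1,\dots,Q_k$, each with weight exceeding the total weight of the sets added below. An optimal placement then has one facility in each $Q_i$. By Lemma 6.2, rounding down loses no set, and by optimality it gains none. So $F$ consists of the cover vectors of the optimal $k$-tuples of positions.

Let $x,y,x',y'$ be such tuples with
$$z(x)+z(y)=z(x')+z(y').$$
In each instance we show $\{x,y\}=\{x',y'\}$. This proves both that $F$ is Sidon and that distinct optimal tuples have distinct cover vectors.

Call a function $\varphi$ *preserved* if $\{\varphi(x),\varphi(y)\}=\{\varphi(x'),\varphi(y')\}$ as multisets. This holds whenever, on optimal tuples, the indicator of each value of $\varphi$ is an affine function of the cover vector. If $\varphi$ and $\psi$ are preserved but the pair $(\varphi,\psi)$ is not, then both functions distinguish $x$ from $y$, and $x',y'$ combine their values crosswise. Three facts follow.

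(a) If $\varphi$, $\psi$ and $\varphi+\psi$ are preserved, so is $(\varphi,\psi)$. Indeed a crosswise sum equals neither original sum.

(b) Suppose the positions of facilities $i$ and $j$ are preserved. Then so is their pair if $x_i=y_i$, or $x_j=y_j$, or the instance has a test $T_{ij}(G,H)$ in which $G$ separates $x_i$ from $y_i$ and $H$ separates $x_j$ from $y_j$. In the last case a crosswise combination would change that entry of $z(x)+z(y)$ by $\pm1$.

(c) If optimal tuples are described by coordinates, every pair of which is preserved, then $\{x,y\}=\{x',y'\}$. Indeed one coordinate in which $x$ and $y$ differ fixes the matching in all the others.

*Part 1.* Let $\mathcal G$ consist of the sets $\{u\le s\}$ and $\{v\le s\}$, $0\le s<q$. Add all tests $T_{ij}(G,H)$ with $i<j$ and $G,H\in\mathcal G$, with weight 1. Each is the hull of two boxes, so it has at most 8 vertices.

A position lies outside $\nu=u+v$ members of $\mathcal G$. A tuple therefore misses $\sum_{i<j}\nu_i\nu_j$ tests. For each $i$ and each position, add the single point $P_i(u,v)$ with weight $W+\sigma\nu-\nu^2/2$, where $W$ makes all these weights positive. Up to a constant, the covered weight is
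$$\sum_i\Big(\sigma\nu_i-\frac{\nu_i^2}2\Big)-\sum_{i<j}\nu_i\nu_j=\frac{\sigma^2}2-\frac12\Big(\sum_i\nu_i-\sigma\Big)^2.\tag{4}$$
Choose for $\sigma$ the most frequent value of $\sum\nu_i$. Then $\Omega(q^{2k-1})$ tuples are optimal, while $p=\Theta(q^2)$.

The single points ensure that each position is preserved. Since $\mathcal G$ separates any two positions, (b) and (c) apply.

*Part 2.* Add all outer boxes and diagonals, with weight 1. With indices taken modulo $k$, add with weight 2 the tests
$$T_{i,i+1}\big(\{v\le s\},\{u\le q-1-s\}\big),\qquad0\le s<q.$$
For a given $i$, exactly $\max(0,v_i+u_{i+1}-q)$ of these are missed. The covered weight is thus a constant minus $\sum_i|v_i+u_{i+1}-q|$. There are $(q+1)^k$ optimal tuples, described by $u_1,\dots,u_k$, and $p=\Theta(q)$.

The outer boxes preserve each $u_i$. The diagonals preserve $v_i-u_i=q-u_i-u_{i+1}$. For $k\le3$ any two indices are cyclically consecutive, so (a) and (c) apply.

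*Parts 3 and 4.* Fix an integer $\lambda$ with $0\le\lambda\le q/2$, and call the levels $0,\dots,\lambda$ the *band*. Each of them has at least $q/2$ positions.

We first confine each facility to the band and give it any prescribed profit $\psi(\ell)$ there. Add its outer boxes with weight $W$. Add the hulls of $P_i(\{\ell\le r\})$, with weight $W+\psi(r)-\psi(r+1)$ for $0\le r<\lambda$, and with weight $(q+1)W$ for $r=\lambda$. On the band these sets contribute a constant plus $\psi(\ell)$. Off the band they contribute at least $W$ less than at its nearest level. For large $W$ all weights are positive and all optimal tuples lie in the band. These sets preserve $u_i$, $v_i$ and $u_i+v_i$, and hence by (a) each position.

Let $b=\lceil\log_2(q+1)\rceil$. For $0\le r\le\lambda$ let $\mathcal G_r$ consist of the $2b$ admissible sets
$$\{\ell<r\}\cup\{\ell=r\text{ and the }m\text{-th binary digit of }u\text{ is }\theta\},\qquad1\le m\le b,\quad\theta\in\{0,1\},$$
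counted with repetition. A position of level $r$ is separated from any other position by some member of $\mathcal G_r$. If the other position has a higher level, choose a member containing the first. If it has a lower level, choose one omitting the first. If the levels agree, use a digit in which the values of $u$ differ.

Add, with weight 1, all tests $T_{ij}(G,H)$ with $i<j$ and $G,H\in\bigcup_r\mathcal G_r$. A position in the band lies outside $\nu=b(2\ell+1)$ of these admissible sets. With $\psi=\sigma\nu-\nu^2/2$, the covered weight is again given by (4). For the most frequent $\sigma$ there are $\Omega(q^k(\lambda+1)^{k-1})$ optimal tuples, and (b) and (c) apply.

Taking $\lambda=0$ gives $N=O(q\log^2q)$ and $|F|=\Omega(q^k)$, which is part 3. Taking $\lambda=\lfloor\sqrt q/b\rfloor$ gives $p=O(q+(\lambda+1)^2b^2)=O(q)$, which yields part 4.

*Part 5.* Use the band with $\lambda=\lfloor q/2\rfloor$ and $\psi(\ell)=2b^2\ell$. Add only the tests $T_{12}(G,H)$ with $G\in\mathcal G_r$ and $H\in\mathcal G_{\lambda-r}$, $0\le r\le\lambda$. Then $p=O(q\log^2q)$.

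Put $e=\ell_1+\ell_2-\lambda$. A position lies outside $0$, $b$ or $2b$ members of $\mathcal G_r$ according as its level is below, equal to or above $r$. So the number of missed tests is $0$ for $e<0$, $b^2$ for $e=0$, and $4eb^2$ for $e>0$. Up to a constant, the covered weight is $-b^2$ for $e=0$ and $-2|e|b^2$ otherwise.

The optimal tuples are therefore the $\Omega(q^3)$ tuples with $e=0$. The tests with $r$ equal to the level of $x_1$ provide the separation required in (b).

In all five parts Lemma 6.1 gives the stated bound. □

## 7 Further complexity remarks

**Theorem 7.1.** *Under the assumptions of Theorem 4.1, $Q^*(\alpha)$ is found in expected time $O(N^{k+\varepsilon})$. Under those of Theorem 5.1 it is found in time $O(p^{3k/2+\varepsilon})$, provided minmax problems over $X$ with at most three demand points take unit time.*

*Proof.* By Helly's theorem, $C^*$ is a right-continuous step function whose jumps are among the $O(p^3)$ values of these minmax problems. Binary search among them proves the second claim.

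For the first claim, the case $Q^*(\alpha)=0$ is immediate. Otherwise maintain radii with $C^*(R_1)<\alpha\le C^*(R_2)$. Search first among the $O(N^2)$ radii at which two of the lines and circles of section 4 become tangent or coincide. On the remaining open interval, their intersection points and the leftmost points of the circles are $O(N^2)$ continuous algebraic functions of $R$ of bounded degree.

The parametric sorting of Megiddo (1983) shrinks the interval until the lexicographic order of these points, including ties, is constant on it. This takes $\tilde O(N^2)$ time and $O(\log^2N)$ evaluations of $C^*$. Now none of the points enters or leaves a line or circle, since this would change a tie. Hence $C^*$ is constant on $[R_1,R_2[$, and $Q^*(\alpha)=R_2$. □

The same searches find the least radius at which $C^*$ exceeds a given value. The parametric problems are therefore solved with one search per jump. For fixed polyhedral $X$, and gauges that are inflated Euclidean or have boundedly many vertices, this takes expected time $O(p^{k+3+\varepsilon})$. With equal weights it takes $O(p^{k+1+\varepsilon})$. We do not claim that these parametric bounds are tight.

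Theorem 6.1 does not cover algorithms that branch on the weights or use algebraic cancellation. For those, the construction gives a reduction in the style of Pătraşcu and Williams (2010). Take $k$ lists of $q+1$ vectors in $\{0,1\}^m$. Use the band with $\lambda=0$, and identify the positions of facility $i$ with the vectors of list $i$. For each coordinate add a hull of weight 1, in which $G_i$ consists of the negative levels and of the vectors with a zero in that coordinate. All $m$ hulls can be covered from the band exactly when some $k$ vectors, one per list, have no common 1. Since $N=O(qm)$, any $O(N^{k-\varepsilon})$ algorithm, $0<\varepsilon<1$, would solve this $k$-orthogonal vectors problem in time $O((qm)^{k-\varepsilon})$.

A gap of $1/2$ in the exponent remains for unit balls with boundedly many vertices when $k\ge4$, and for arbitrary gauges when $k\ge3$. Our lower bounds use gauges that differ between demand points, and they give no bound for Euclidean distance.
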